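\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\uq}{\underline{q}}

\begin{document}

\title{Recovering the Likelihood Ratio Test for a Bounded Mean from Few Information Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information projection test of Sargun and Koksal replaces the generalized likelihood ratio test (GLRT) by two statistics that are updated in constant time as a window slides. We determine how many statistics of this kind it takes to reproduce the GLRT. Consider a rise in the mean of the uniform distribution on \(m\geq1/\epsilon\) equally spaced letters, and fix any nontrivial threshold. As \(\epsilon\to0\), exactly \((1+o(1))\log^2(1/\epsilon)/(2\pi^2)\) statistics are necessary and sufficient to reproduce every decision whose normalized log-likelihood ratio is at least \(\epsilon\) from the threshold. The lower bound allows all continuous statistics that are additive over the letters. The construction uses relative entropies to information projections, and its cost per sample is polylogarithmic in \(1/\epsilon\), whatever the alphabet size and window length. On long windows, the same constant governs the memory of arbitrary deterministic one-pass algorithms for the projection step of the GLRT, also known as \(\mathrm{KL}_{\inf}\). Finally, we give an example with two moment constraints where approximating the GLRT statistic on large alphabets requires \(\Omega(\epsilon^{-1/2})\) such statistics.
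\end{abstract}

\section{Introduction}\label{sec:intro}
A detector that watches a fast data stream has little time to spend on each sample. When the post-change distribution is unknown, the generalized likelihood ratio test (GLRT) fits it anew to every window. On an alphabet of \(m\) letters, this is an optimization over \(m\) probabilities.

Sargun and Koksal \cite{sk} introduced the information projection test (IPT) to avoid that optimization. For a change in mean, IPT tracks two numbers. One is the sample mean. The other is the relative entropy between the empirical distribution and a single precomputed information projection, the most likely outlier. Both take constant time to update. The authors report a performance close to that of the GLRT on a ternary alphabet and large savings in time on large alphabets. They attribute the savings to the lack of a recursive update for the GLRT \cite[Sections VI and VII]{sk}.

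One can try to improve IPT by tracking more projections, or other statistics that are just as cheap. We ask how quickly this closes the gap to the GLRT. For a change in mean, the best accuracy that \(k\) statistics can guarantee for all alphabet sizes turns out to be
\begin{align}
\exp\left(-\pi\sqrt{2k}+O(\log k)\right).\label{eq:rate}
\end{align}
Thus the GLRT for a mean does have a recursive form, up to an error that decays quickly in \(k\). No fixed number of statistics removes this error.

The costly part of the GLRT is the divergence from the empirical distribution to the set of distributions with a large mean. This quantity is a bounded-support form of empirical likelihood \cite{owen}. Under the name \(\mathrm{KL}_{\inf}\) it appears in optimal bandit algorithms \cite{ht10} and in change detection for bounded means \cite{rr}. Cheaper substitutes have been built from power moments \cite{ht12,rb} and from online optimization \cite{baudry}. To our knowledge, neither a polylogarithmic bound on the number of statistics nor a matching lower bound was known. Section~\ref{sec:comparison} discusses these works and the origin of our tools.

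We prove the following results.
\begin{itemize}
\item For a change in a bounded mean, we construct a fixed window test that computes the GLRT statistic within \(\epsilon\) from at most \((1+o(1))\log^2(1/\epsilon)/(2\pi^2)\) relative entropies. Its cost per sample is bounded independently of the alphabet size and the window length.
\item For a uniform pre-change distribution on equally spaced letters, we prove a matching lower bound, including the dependence on \(m\). It applies to all continuous statistics that are additive over the letters, even if only the decision at one threshold is wanted.
\item We show that deterministic one-pass algorithms for \(\mathrm{KL}_{\inf}\), of any form, need the same number of \(\log n\)-bit registers to leading order as the window length \(n\) grows. When \(m\geq n\), they need \(\Theta(\log^3n)\) bits to compute \(n\,\mathrm{KL}_{\inf}\) within one nat.
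\item We show that the polylogarithmic count does not extend to all concave monitors. In an example where IPT needs three statistics, approximating the GLRT statistic needs \(\Omega(\min\{m,\epsilon^{-1/2}\})\).
\end{itemize}
The lower bounds concern the statistics and memory needed to reproduce the GLRT. They do not bound running time, and they do not prevent a different test from having equally good error probabilities.

\section{Model and Problem Statement}\label{sec:model}
Unless stated otherwise, the alphabet \(\mathcal A\) consists of \(m\geq2\) equally spaced points of \([-1,1]\), including both ends, and the pre-change probability mass function (p.m.f.) \(f_0\) is uniform. Let \(\mathcal P\) be the set of p.m.f.s on \(\mathcal A\), and let \(I(\cdot\|\cdot)\) denote relative entropy in nats. The monitor is \(q(f)=E_fX\). For a fixed \(\uq\in(0,1)\), the post-change set is \(\mathcal P_1=\{f:q(f)\geq\uq\}\). The ternary experiment of \cite{sk} is the case \(m=3\), \(\uq=1/4\).

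Define
\begin{align}
K(f)&=\min_{f_1\in\mathcal P_1}I(f\|f_1),\\
G(f)&=\max_{f_1\in\mathcal P_1}\sum_af(a)\log\frac{f_1(a)}{f_0(a)}=I(f\|f_0)-K(f).
\end{align}
The GLRT with threshold \(c\) raises an alarm when \(G(\hat f)\geq c\), where \(\hat f\) is the empirical p.m.f. of the last \(n\) samples.

A \emph{running statistic} is a function
\begin{align}
T(f)=\sum_{a\in\mathcal A}\varphi_a(f(a)),
\end{align}
where the \(\varphi_a:[0,1]\to\mathbb R\) are arbitrary continuous functions. When the window slides, at most two terms change. Both statistics of IPT have this form, which is why they can be updated in constant time.

We say that running statistics \(T_1,\dots,T_k\) \emph{reproduce the GLRT with margin \(\epsilon\)} if there is a set \(\Gamma_1\subset\mathbb R^k\) such that, for every \(f\in\mathcal P\),
\begin{align}
G(f)\geq c+\epsilon&\ \Longrightarrow\ (T_1(f),\dots,T_k(f))\in\Gamma_1,\\
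G(f)\leq c-\epsilon&\ \Longrightarrow\ (T_1(f),\dots,T_k(f))\notin\Gamma_1.
\end{align}
The statistics and the set \(\Gamma_1\) may depend on \(m,\epsilon,c\) and \(\uq\). Our first problem is to find the least such \(k\), denoted \(k(m,\epsilon)\). We impose the requirement on all of \(\mathcal P\), the closure of the set of empirical p.m.f.s. This rules out packing an entire histogram into the digits of one real number.

Our second problem has a finite \(n\) and no restriction on the form of the algorithm. A deterministic algorithm reads \(X_1,\dots,X_n\) once, with transitions that may depend on time. It must output \(K(\hat f)\) within \(\epsilon\) on every input. Let \(W(n,m,\epsilon)\) be the least number of memory states that suffices. Only the state carried between samples is counted.

Throughout, we write \(\Lambda=\log(1/\epsilon)\) and
\begin{align}
k^*=k^*(m,\epsilon)=\frac{\Lambda^2-\left((\Lambda-\log m)^+\right)^2}{2\pi^2}.\label{eq:kstar}
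\end{align}
All statements are for sufficiently small \(\epsilon\). How small it must be, and the constants in \(O(\cdot)\), may depend on \(\uq\) and \(c\) but never on \(m\) or \(n\).

\section{Motivation}\label{sec:motivation}
It is convenient to measure a letter by its distance from the top of the alphabet. Put
\begin{align}
Y=\frac{1-X}{1-\uq}\in[0,R],\qquad R=\frac2{1-\uq}>2,
\end{align}
so that \(\mathcal P_1=\{f:E_fY\leq1\}\). We identify a letter with its value of \(Y\). For \(s>0\), let
\begin{align}
F_f(s)&=E_f\log\frac{s+Y}{s+1},\qquad M_f(s)=E_f\frac{s+1}{s+Y},\\
J_f(s)&=s(1-M_f(s))=E_f\frac{s(Y-1)}{s+Y}=(s+1)E_f\frac Y{s+Y}-1.\label{eq:J}
\end{align}
Part (a) of the next lemma is the dual formula of Honda and Takemura \cite{ht10}. The other parts let us recognize a nearly optimal \(s\).

\begin{lemma}\label{lem:dual}
Let \(f\) be a p.m.f. on any finite subset of \([-1,1]\) that contains \(1\).
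\begin{enumerate}
\item[(a)] \(K(f)=\sup_{s>0}F_f(s)\).
\item[(b)] If \(J_f(s)\geq0\), then \(K(f)-F_f(s)\leq J_f(s)\), and \(J_f(u)\geq0\) for all \(u\geq s\).
\item[(c)] For all \(s>0\), we have \(|J_f(s)|\leq R\), \(|sJ_f'(s)|\leq R\), \(K(f)\leq(J_f(s)+R^2/s)^+\), and
\begin{align}
F_f(s)=\int_s^\infty\frac{J_f(u)}{u(u+1)}\,du.
\end{align}
\end{enumerate}
\end{lemma}

For each fixed \(s\), the value \(F_{\hat f}(s)\) is a moving average. The difficulty is that the best \(s\) moves with the data and can approach the singularity of \(\log(s+Y)\) at zero. However, \(M_f(s)=1\) at an interior optimum. Hence the letters below \(y\) carry mass only \(O(s+y)\), and we can afford to treat small letters less accurately.

This suggests \eqref{eq:kstar}. At scale \(y\), a relative error of \(\epsilon/y\) is tolerable. Attaining it costs about \(\pi^{-2}\log(y/\epsilon)\) statistics per unit of \(\log y\). Integrating over \(\max\{\epsilon,1/m\}\leq y\leq1\) gives \(k^*\). This calculation is only a guide, and the proofs do not use it.

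\section{Multiple Projection Test}\label{sec:test}
Let \(y_{\min}\) be a lower bound on the positive values of \(Y\). We take \(y_{\min}=R/(m-1)\) on the equally spaced alphabet and \(y_{\min}=0\) on any other. Set \(\eta=\epsilon/(2\Lambda)\), \(\zeta=\epsilon/\Lambda^3\), and
\begin{align}
\Pi_0=\left\{p>0:\ p^2=\zeta e^{\pi\sqrt{2j}}\text{ for an integer }j\geq1,\quad y_{\min}\Lambda^{-2}\leq p^2\leq R\Lambda^2\right\}.
\end{align}
Form \(\Pi\) by adding to \(\Pi_0\) one new point \(r_i\) from each dyadic interval \([2^i,2^{i+1})\) that meets \([\sqrt{2\eta},1/\sqrt\eta]\). For \(p\in\Pi\), define
\begin{align}
b_p(y)=\frac{\sqrt y}{\sqrt y+p},\qquad T_p(f)=E_fb_p(Y).
\end{align}

These statistics can be expressed in the same terms as the second stage of IPT. The p.m.f. \(f_p^*\propto f_0e^{b_p}\) satisfies
\begin{align}
I(f\|f_0)-I(f\|f_p^*)=T_p(f)-\log E_{f_0}e^{b_p(Y)}.
\end{align}
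It is therefore the information projection of \(f_0\) onto \(\{f:T_p(f)\geq T_p(f_p^*)\}\). Given \(I(\hat f\|f_0)\), tracking \(T_p(\hat f)\) is equivalent to tracking \(I(\hat f\|f_p^*)\).

The next lemma shows that these statistics determine \(J_f\) with the accuracy we need. Its proof gives the coefficients explicitly.

\begin{lemma}\label{lem:kernel}
There are coefficients \(\gamma_p(u)\) such that, for all \(u\in[2\eta,1/\eta]\) and \(y\in\{0\}\cup[y_{\min},R]\),
\begin{align}
\left|\frac y{u+y}-\sum_{p\in\Pi}\gamma_p(u)b_p(y)\right|\leq\frac\eta{2(u+y)}.
\end{align}
\end{lemma}

At each new sample, the multiple projection test (MPT) proceeds as follows.
\begin{enumerate}
\item Update \(I(\hat f\|f_0)\) and all \(T_p(\hat f)\). Let \(\tilde J(u)=(u+1)\sum_p\gamma_p(u)T_p(\hat f)-1\).
\item If \(\tilde J(1/\eta)\leq\eta\), set \(\tilde K=0\) and go to Step 5.
\item If \(\tilde J(2\eta)>\eta\), set \(\hat s=2\eta\). Otherwise, bisect \([2\eta,1/\eta]\) on the logarithmic scale, keeping endpoints with \(\tilde J(s_-)\leq\eta<\tilde J(s_+)\). Stop when \(\log(s_+/s_-)\leq\eta\), and set \(\hat s=s_+\).
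\item Set \(\tilde K=\int_{\hat s}^{1/\eta}\frac{\tilde J(u)}{u(u+1)}\,du\).
\item Raise an alarm if \(\tilde G=I(\hat f\|f_0)-\tilde K\) is at least \(c\).
\end{enumerate}

\section{Performance Guarantees}\label{sec:guarantees}
\subsection{Accuracy of the Test}
The first theorem bounds the error of MPT and the number of statistics it uses.

\begin{theorem}\label{thm:upper}
Let \(\mathcal A\) be any finite subset of \([-1,1]\) containing \(1\), and let \(f_0\) be any positive p.m.f. on it. For every \(f\in\mathcal P\), MPT satisfies
\begin{align}
|\tilde G-G(f)|=|\tilde K-K(f)|<\epsilon.
\end{align}
It uses at most \(\Lambda^2/(2\pi^2)+O(\Lambda\log\Lambda)\) running statistics. On the equally spaced alphabet it uses \(k^*+O(\Lambda\log\Lambda)\).
\end{theorem}

The guarantee holds on every sample path. In particular, the alarm time of MPT always lies between the alarm times of the fixed window GLRTs with thresholds \(c-\epsilon\) and \(c+\epsilon\). With \(y_{\min}=0\), the functions \(b_p\) do not depend on the alphabet. The estimate \(\tilde K\) then applies to real-valued samples in \([-1,1]\) without quantization.

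\subsection{A Matching Lower Bound}
We return to the model of Section~\ref{sec:model}. Lemma~\ref{lem:dual}(a) and inequality \eqref{eq:jensen} below give \(G(f)\geq-\log E_{f_0}Y=\log(1-\uq)\) for all \(f\). So the GLRT always raises an alarm if \(c\leq\log(1-\uq)\). The next theorem covers every other threshold.

\begin{theorem}\label{thm:lower}
Fix \(c>\log(1-\uq)\). Uniformly in \(m\geq2\),
\begin{align}
k(m,\epsilon)=\frac{\Lambda^2-\left((\Lambda-\log m)^+\right)^2}{2\pi^2}+O(\Lambda\log\Lambda).
\end{align}
\end{theorem}

Given too few statistics, the proof constructs two p.m.f.s on which all of them agree exactly, while \(G\geq c+\epsilon\) at one and \(G\leq c-\epsilon\) at the other. Inverting the formula gives the rate \eqref{eq:rate}.

\begin{corollary}
Fix \(c>\log(1-\uq)\), and let \(\epsilon_k=\inf\{\epsilon:k(m,\epsilon)\leq k\text{ for all }m\}\). Then \(\epsilon_k=\exp(-\pi\sqrt{2k}+O(\log k))\) as \(k\to\infty\).
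\end{corollary}
\begin{IEEEproof}
The quantity \(\sup_mk(m,\epsilon)\) is monotone in \(\epsilon\). By Theorem~\ref{thm:lower}, it equals \((\Lambda+O(\log\Lambda))^2/(2\pi^2)\).
\end{IEEEproof}

\subsection{Special Case: Two Moment Constraints}
The model of \cite{sk} allows any Lipschitz quasiconcave monitor. Consider the concave monitor
\begin{align}
q(f)=\min\left\{E_fX,\ \tfrac34-E_fX^2\right\},\qquad\uq=\tfrac14,\label{eq:two}
\end{align}
and define \(\mathcal P_1\), \(K\) and \(G\) from it as before. IPT needs only two moments and one relative entropy. The GLRT needs far more, because the singularity in its dual problem can now approach any of a large number of letters.

\begin{theorem}\label{thm:two}
Let \(m\geq3\) be odd and let \(q\) be given by \eqref{eq:two}. If \(k\) running statistics determine \(G(f)\) within \(\epsilon\) for every \(f\in\mathcal P\), then
\begin{align}
k\geq\left(25\sqrt\epsilon+\frac2{m-1}\right)^{-1}-3.
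\end{align}
\end{theorem}

\section{Comparison to Other Schemes}\label{sec:comparison}
The closest earlier work that we know is by Honda and Takemura \cite{ht12}. They replace the empirical distribution in \(\mathrm{KL}_{\inf}\) by its first \(k\) moments, and their bandit algorithm approaches the optimal regret as \(k\) grows. Ryu and Bhatt \cite{rb} also use a fixed number of power sums, to obtain confidence sequences at constant cost per sample. Moments and bin counts are running statistics, so Theorem~\ref{thm:lower} applies to every scheme built on them. Baudry et al.\ \cite{baudry} avoid the exact optimization by sequential approximations, including one based on online portfolio selection. Their goal is optimal regret, whereas Theorem~\ref{thm:upper} gives a prescribed accuracy on every window.

Another line of work accelerates the maximization over the unknown change time \cite{focus,mdfocus,moen}. It starts from finite-dimensional summaries of a window. We study how large such a summary must be when the post-change family has dimension \(m-1\).

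Our tools come from approximation theory and streaming complexity. Root-exponential approximation by products of factors \((w-p)/(w+p)\) goes back to Newman \cite{newman}. Sharp rates for related problems, and nodes whose logarithms grow like \(\sqrt j\), are treated in \cite{ganelius,stahl,tnw}. The low numerical rank of Cauchy kernels is also well known \cite{bt}. The Borsuk--Ulam theorem is a standard source of lower bounds on widths \cite{dhm}. The counting step in the proof of Theorem~\ref{thm:memory} adapts a potential argument of Wang \cite{wang}. What we add is the accuracy that the GLRT requires at each scale, and a proof that every scale must be paid for.

\section{Complexity}\label{sec:complexity}
In this section the monitor is again the mean. For running time, we count arithmetic operations and evaluations of elementary functions at unit cost. As in IPT, the window and its histogram are stored so that relative entropy can be updated.

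\begin{lemma}\label{lem:time}
After a precomputation that does not involve the data, MPT updates its statistics in \(O(\Lambda^2)\) operations and reaches a decision in \(O(\Lambda^4)\) operations per sample.
\end{lemma}

For comparison, the bound for the sliding window GLRT in \cite[Table I]{sk} grows at least linearly in both \(m\) and \(n\).

The estimate \(\tilde K\) does not use the histogram, so it can be computed in one pass with little memory. The next theorem shows that, on long windows, no deterministic method does better to leading order.

\begin{theorem}\label{thm:memory}
There is a constant \(C\) such that, for all \(m\geq2\) and \(n\geq1/\epsilon\),
\begin{align}
(k^*-C\Lambda\log\Lambda)\log(n\epsilon)\leq\log W(n,m,\epsilon)\leq(k^*+C\Lambda\log\Lambda)\log(n/\epsilon^3).
\end{align}
In particular, both the lower and the upper limit of \(\log W/\log n\) as \(n\to\infty\) equal \(k^*+O(\Lambda\log\Lambda)\).
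\end{theorem}

\begin{corollary}
If \(m\geq n\), then \(\Theta(\log^3n)\) bits are necessary and sufficient for a deterministic one-pass algorithm to compute \(nK(\hat f)\) within \(1\).
\end{corollary}
\begin{IEEEproof}
Use the upper bound with \(\epsilon=1/n\) and the lower bound with \(\epsilon=n^{-1/2}\).
\end{IEEEproof}

\section{Conclusion}
For a change in a bounded mean, adding information projections to IPT recovers the fixed window GLRT at the rate \(\exp(-\pi\sqrt{2k}+O(\log k))\). No other running statistics improve this rate over all alphabet sizes. With two moment constraints, the number of statistics can be polynomial in \(1/\epsilon\), while IPT still needs only three.

We have not optimized the remainder \(O(\Lambda\log\Lambda)\), which dominates at moderate accuracy, and we make no claim about measured running times. The optimal time per sample and the memory of randomized algorithms are not determined here.

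\appendices
\section{Inequalities}
Jensen's inequality gives, for all p.m.f.s \(f,f'\) and every positive function \(h\),
\begin{align}
I(f\|f')\geq E_f\log h-\log E_{f'}h.\label{eq:jensen}
\end{align}
We also use two classical theorems.

\begin{theorem*}[Markov's Inequality \cite{be}]
A real polynomial \(P\) of degree at most \(D\) satisfies \(\max|P'|\leq2D^2\max|P|\) on any interval of length one.
\end{theorem*}

\begin{theorem*}[Borsuk--Ulam \cite{matousek}]
A continuous map from the unit sphere of a real normed space of finite dimension greater than \(l\) into \(\mathbb R^l\) takes the same value at some pair of points \(d,-d\).
\end{theorem*}

Let \(\psi(x)=-\log\tanh(|x|/2)\), so that
\begin{align}
\left|\frac{e^x-e^z}{e^x+e^z}\right|=e^{-\psi(x-z)}.\label{eq:psi}
\end{align}
On \((0,\infty)\), the function \(\psi\) is decreasing and is its own inverse. There we have
\[
\psi(x)=\log\left(1+\frac2{e^x-1}\right)=2\sum_{l\text{ odd}}\frac{e^{-lx}}l.
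\]
Hence \(\int_{\mathbb R}\psi=\pi^2/2\), \(\psi(x)\leq\log(1+2/x)\) for \(x>0\), and \(\psi(x)\leq4e^{-x}\) for \(x\geq1\).

For fixed \(\kappa>0\), let \(\mu_\kappa\) be the measure with density \(2z^+/\kappa^2\). It gives mass \(j\) to the interval \([0,\kappa\sqrt j]\).

\begin{lemma}\label{lem:potential}
Let \(Z\subset[0,\infty)\) be finite.
\begin{enumerate}
\item[(a)] Suppose \(0\leq x\leq\Lambda\), and \(Z\) contains every point \(\kappa\sqrt j\), \(j\geq1\), within distance \(\log\Lambda\) of \(x\). Then
\[
\sum_{z\in Z}\psi(x-z)\geq\frac{\pi^2x}{\kappa^2}-\log\Lambda-O(1).
\]
\item[(b)] Suppose the points of \(Z\) are at least \(1/\Lambda\) apart, and every interval \(V\) contains at most \(\mu_\kappa(V)+2\) of them. Then, for \(x\in Z\),
\[
\sum_{z\in Z\setminus\{x\}}\psi(x-z)\leq\frac{\pi^2x}{\kappa^2}+2\log\Lambda+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let \(\psi_1(z)=\min\{\psi(z),\log\Lambda\}\) for \(|z|\leq\log\Lambda\), and let \(\psi_1=0\) elsewhere. Since \(\psi\) is its own inverse, each of the two truncations removes at most \(2\int_{\log\Lambda}^\infty\psi\leq8/\Lambda\) from the integral. The superlevel sets of \(\psi_1\) are intervals, and an interval \(V\) contains at least \(\mu_\kappa(V)-1\) of the points \(\kappa\sqrt j\). Integrating over the levels gives
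\[
\sum_{z\in Z}\psi_1(x-z)\geq\frac2{\kappa^2}\int\psi_1(z)(x+z)^+dz-\log\Lambda
\geq\frac{2x}{\kappa^2}\left(\frac{\pi^2}2-\frac{16}\Lambda\right)-\log\Lambda.
\]
The last step uses \((x+z)^+\geq x+z\) and the symmetry of \(\psi_1\).

(b) Every term is at most \(\psi(1/\Lambda)\leq\log(1+2\Lambda)\). Truncate \(\psi\) at that height and integrate over the levels. The sum is then at most \(2\kappa^{-2}\int\psi(z)(x+|z|)\,dz+2\log(1+2\Lambda)\).
\end{IEEEproof}

\section{Proofs of Theorems}
\subsection{Proof of Lemma \ref{lem:dual}}
The function \(\Psi(t)=E_f\log(1-t+tY)\) is concave on \([0,1]\). At \(t=1/(1+s)\), we have \(\Psi(t)=F_f(s)\) and \((1-t)\Psi'(t)=J_f(s)\).

(a) Inequality \eqref{eq:jensen} gives \(K(f)\geq\Psi(t)\) for \(t<1\). For the reverse inequality, let \(t\) maximize \(\Psi\) on \([0,1]\), and put \(f_1(y)=f(y)/(1-t+ty)\) on the support of \(f\). If \(t=0\), then \(E_fY\leq1\), so \(f_1\in\mathcal P_1\). If \(0<t<1\), then \(\Psi'(t)=0\) shows that \(f_1\) is a p.m.f. with \(E_{f_1}Y=1\). If \(t=1\), then \(f(0)=0\) and \(E_f(1/Y)\leq1\). Placing the missing mass at \(y=0\) makes \(f_1\) a p.m.f. with \(E_{f_1}Y=1\). In every case \(I(f\|f_1)=\Psi(t)=\sup_sF_f(s)\).

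(b) If \(\Psi'(t)\geq0\), concavity gives \(\max\Psi\leq\Psi(t)+(1-t)\Psi'(t)\) and \(\Psi'\geq0\) on \((0,t]\).

(c) The first two bounds follow from \eqref{eq:J} and \(sJ_f'(s)=E_f[sY(Y-1)/(s+Y)^2]\). Next, \(\Psi(t)\leq t(E_fY-1)\), and
\[
E_fY-1-J_f(s)=E_f\frac{Y(Y-1)}{s+Y}\leq\frac{R^2}s.
\]
This gives the bound on \(K\). The integral formula follows from \(F_f'(s)=-J_f(s)/(s(s+1))\) and \(F_f(\infty)=0\).

\subsection{Proof of Lemma \ref{lem:kernel}}
Let \(B(w)=\prod_{p\in\Pi_0}(w-p)/(w+p)\). We first show that
\begin{align}
y|B(\sqrt y)|\leq\eta/6\qquad\text{for }y\in\{0\}\cup[y_{\min},R].\label{eq:small}
\end{align}
For \(y\leq\zeta\), this holds because \(|B(\sqrt y)|\leq1\). For \(y>\zeta\), apply \eqref{eq:psi} and Lemma~\ref{lem:potential}(a) with
\[
\kappa=\pi/\sqrt2,\qquad x=\tfrac12\log(y/\zeta),\qquad Z=\{\log(p/\sqrt\zeta):p\in\Pi_0\}.
\]
We get \(|B(\sqrt y)|=O(\Lambda e^{-2x})=O(\Lambda\zeta/y)\). Since \(\Lambda\zeta=2\eta/\Lambda\), this proves \eqref{eq:small}.

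Given \(u\), put \(v=\sqrt u\) and let \(r\) be the point \(r_i\) in the same dyadic interval as \(v\). Define real numbers \(\alpha,\beta\) by \(\alpha+\mathrm i\beta v=(r+\mathrm iv)/B(\mathrm iv)\), and set
\begin{align}
\phi_u(w)=\frac{w^2}{w^2+v^2}\left(1-B(w)\frac{\alpha+\beta w}{w+r}\right).\label{eq:phi}
\end{align}
The second factor vanishes at \(w=\pm\mathrm iv\). So the only possible poles of \(\phi_u\) are simple poles at \(-p\), for \(p\in\Pi_0\cup\{r\}\). Moreover, \(\phi_u\) is bounded at infinity and vanishes at zero. By partial fractions,
\[
\phi_u(w)=\sum_{p\in\Pi}\gamma_p(u)\frac w{w+p},\qquad\gamma_p(u)=-\frac1p\operatorname*{Res}_{w=-p}\phi_u(w).
\]
Since \(|B(\mathrm iv)|=1\) and \(1/2\leq r/v\leq2\), we have \(|\alpha|\leq\sqrt5\,r\) and \(|\beta|\leq\sqrt5\). Thus \(|\alpha+\beta w|\leq3(w+r)\) for \(w\geq0\). Together with \eqref{eq:small}, this gives
\[
\left|\phi_u(\sqrt y)-\frac y{u+y}\right|\leq\frac{3y|B(\sqrt y)|}{u+y}\leq\frac\eta{2(u+y)}.
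\]

\subsection{Proof of Theorem \ref{thm:upper}}
For \(A'\geq A^+\),
\begin{align}
\#\{j\geq1:A\leq\pi\sqrt{2j}\leq A'\}=\frac{(A')^2-(A^+)^2}{2\pi^2}+O(1).\label{eq:count}
\end{align}
For \(\Pi_0\), the upper endpoint is \(A'=\Lambda+O(\log\Lambda)\). On the equally spaced alphabet, the lower endpoint is \(A=\Lambda-\log m+O(\log\Lambda)\). The points \(r_i\) and the statistic \(I(f\|f_0)\) add \(O(\Lambda)\) to the count. This proves both claims about the number of statistics.

Lemma~\ref{lem:kernel} gives \(|\tilde J-J_f|\leq\eta M_f/2\). To leave room for rounding later, we use only the weaker bound
\begin{align}
|\tilde J(u)-J_f(u)|\leq\eta M_f(u)=\eta\left(1-\frac{J_f(u)}u\right),\qquad2\eta\leq u\leq1/\eta.\label{eq:oracle}
\end{align}
It has three consequences.
\begin{enumerate}
\item[(i)] If \(J_f(u)\geq0\), then \(|\tilde J(u)-J_f(u)|\leq\eta\).
\item[(ii)] If \(\tilde J(u)\leq\eta\), then \(J_f(u)\leq2\eta\), by (i).
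\item[(iii)] If \(\tilde J(u)>\eta\), then \(J_f(u)(1-\eta/u)>0\), so \(J_f(u)>0\).
\end{enumerate}
If Step 2 sets \(\tilde K=0\), then (ii) and Lemma~\ref{lem:dual}(c) give \(K(f)\leq(2+R^2)\eta<\epsilon\).

Otherwise, \(J_f(\hat s)>0\) by (iii). We also have \(J_f(\hat s)\leq(2+R)\eta\). When \(\hat s=2\eta\), this follows from \(J_f(s)\leq s\). After bisection, it follows from (ii) at \(s_-\) and the bound \(|sJ_f'(s)|\leq R\). Lemma~\ref{lem:dual}(a) and (b) now give \(0\leq K(f)-F_f(\hat s)\leq(2+R)\eta\), and \(J_f\geq0\) on \([\hat s,\infty)\). By (i) and Lemma~\ref{lem:dual}(c),
\[
|\tilde K-F_f(\hat s)|\leq\eta\int_{2\eta}^\infty\frac{du}{u(u+1)}+R\int_{1/\eta}^\infty\frac{du}{u^2}=\eta\log\left(1+\frac\Lambda\epsilon\right)+R\eta.
\]
The total error is at most \(\eta(\Lambda+\log\Lambda+O(1))<\epsilon\).

\subsection{Proof of Lemma \ref{lem:time}}
There are \(O(\Lambda^2)\) statistics, and each takes \(O(1)\) operations to update. By \eqref{eq:phi}, on each dyadic interval of \(v=\sqrt u\), the coefficient \(\gamma_p(u)\) is a precomputable constant times \((\alpha-\beta p)/(p^2+v^2)\). One evaluation of \(\tilde J\) therefore costs \(O(\Lambda^2)\) operations, and the bisection needs \(O(\Lambda)\) evaluations.

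On each such interval, \(\alpha\) and \(\beta\) are rational functions of \(v\) of degree \(O(\Lambda^2)\). Hence \(\gamma_p(u)\,du/u=2\gamma_p(v^2)\,dv/v\) has an elementary antiderivative with \(O(\Lambda^2)\) terms. We precompute these antiderivatives and the integrals over whole intervals. Step 4 then costs \(O(\Lambda^4)\) operations.

\subsection{A Separation Lemma}
Theorems~\ref{thm:lower} and \ref{thm:memory} rest on the following lemma. It provides nearly \(k^*\) letters such that every substantial change in their masses is visible at some value of \(s\).

\begin{lemma}\label{lem:separation}
Let \(m\geq\Lambda^5\) and \(\xi=\epsilon\Lambda^{13}\). There are letters \(\xi\leq y_1<\dots<y_N\leq2\Lambda^{-2}\), with \(y_{j+1}\geq e^{1/\Lambda}y_j\) and
\[
3\leq N\leq\Lambda^2/(2\pi^2),\qquad N\geq k^*-O(\Lambda\log\Lambda),
\]
that have the following property. For \(d\in\mathbb R^N\), put
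\[
\|d\|=\max_j\frac{|d_j|}{y_j},\qquad H_d(s)=\sum_jd_j\log(s+y_j).
\]
Then \(|H_d(s)|\geq\epsilon\Lambda^4\|d\|\) for some \(s\in[\epsilon,4\Lambda^{-2}]\).
\end{lemma}
\begin{IEEEproof}
Take all numbers \(\xi e^{\pi\sqrt{2j}}\), \(j\geq1\), that lie in \([\Lambda^2/m,\Lambda^{-2}]\). Round each up to the next letter, and renumber them. The bounds on \(N\) follow from \eqref{eq:count} with \(A=\Lambda-\log m-11\log\Lambda\) and \(A'=\Lambda-15\log\Lambda\).

Before rounding, consecutive logarithms differ by at least \(\pi^2/\Lambda\). Rounding raises each logarithm by at most \(2R/\Lambda^2\). So the points \(\log(y_j/\xi)\) are at least \(1/\Lambda\) apart, and they interlace with the unrounded points. They therefore satisfy the hypotheses of Lemma~\ref{lem:potential}(b) with \(\kappa=\pi\sqrt2\). Writing \(B_i(s)=\prod_{l\neq i}(s-y_l)/(s+y_l)\), we obtain
\begin{align}
|B_i(y_i)|^{-1}=O\left(\Lambda^2\sqrt{y_i/\xi}\right).\label{eq:Bi}
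\end{align}

We next recover \(d\) from the derivative \(H_d'(s)=\sum_jd_j/(s+y_j)\). We have
\[
H_d'(s)=\sum_iH_d'(y_i)\frac{2y_i}{s+y_i}\frac{B_i(s)}{B_i(y_i)}.
\]
Indeed, after multiplication by \(\prod_l(s+y_l)\), both sides are polynomials of degree less than \(N\) that agree at \(y_1,\dots,y_N\). Taking residues at \(-y_j\) gives the inversion formula for a Cauchy matrix,
\[
d_j=\sum_i\frac{4y_iy_jH_d'(y_i)}{(y_i+y_j)B_i(y_i)B_j(y_j)}.
\]
By homogeneity we may assume \(\|d\|=1\). Using \eqref{eq:Bi} and \(2\sqrt{y_iy_j}\leq y_i+y_j\), we get
\[
1\leq O(N\Lambda^4/\xi)\max_i|y_iH_d'(y_i)|.
\]
So some \(i\) satisfies \(|y_iH_d'(y_i)|=\Omega(\epsilon\Lambda^7)\).

It remains to pass from the derivative to the function. Let \(\Phi(z)=H_d(y_ie^z)\). For complex \(|z|\leq1\), the number \(s=y_ie^z\) has positive real part. Thus \(\Phi\) is analytic there, and
\[
|\Phi'(z)|=\left|\sum_j\frac{d_js}{s+y_j}\right|\leq\sum_jy_j\leq1.
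\]
By Cauchy's estimate, every nonconstant Taylor coefficient of \(\Phi\) has modulus at most one. The Taylor polynomial \(P\) of degree \(D=\lceil2\Lambda\rceil\) is therefore within \(2^{-D}\leq\epsilon\) of \(\Phi\) on \([-1/2,1/2]\). Since \(P'(0)=y_iH_d'(y_i)\), Markov's inequality gives
\[
\max_{[-1/2,1/2]}|\Phi|\geq\frac{|P'(0)|}{2D^2}-\epsilon=\Omega(\epsilon\Lambda^5).
\]
This exceeds \(\epsilon\Lambda^4\). The corresponding \(s\) lies in \([y_i/2,2y_i]\subset[\epsilon,4\Lambda^{-2}]\).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}
The upper bound follows from Theorem~\ref{thm:upper}. If \(m<\Lambda^5\), then \(k^*=O(\Lambda\log\Lambda)\) and the lower bound is trivial. Otherwise, take the letters of Lemma~\ref{lem:separation}. We show that any \(k\leq N-3\) running statistics fail.

\emph{Step 1: a perturbation that the statistics miss.} Let cell \(j\) consist of the \(\lceil m\epsilon^3\rceil\) consecutive letters starting at \(y_j\), and define cell \(0\) in the same way starting at \(y=0\). Each cell has width at most \(2R\epsilon^3\), so the cells are disjoint. Each has \(f_0\)-mass at least \(\epsilon^3\).

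Put \(\theta=\Lambda^{-3}\). For \(d\) with \(\sum_jd_j=0\) and \(\|d\|=1\), let \(\nu_d\) spread mass \(\theta(y_j+d_j)\) uniformly over cell \(j\), for \(j=1,\dots,N\). Its total mass \(\omega=\theta\sum_jy_j\leq\theta\) does not depend on \(d\).

Consider the \(k\) given statistics together with \(I(\cdot\|f_0)\). The contribution of cells \(1,\dots,N\) to each is a continuous function of \(d\). The admissible \(d\) form the unit sphere of a space of dimension \(N-1>k+1\). By the Borsuk--Ulam theorem, there is a \(d\) for which \(\nu_d\) and \(\nu_{-d}\) make equal contributions to all \(k+1\) statistics. After replacing \(d\) by \(-d\) if necessary, Lemma~\ref{lem:separation} gives an \(s\in[\epsilon,4\Lambda^{-2}]\) with \(H_d(s)\geq\epsilon\Lambda^4\). Fix this \(d\) and \(s\).

\emph{Step 2: making \(s\) optimal.} Since \(c>-\log(R/2)\), we can fix \(0<z_0<z_1<R\), depending only on \(c\) and \(R\), such that
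\begin{align}
-\log\frac{R^2-z_0^2}{2R}<c<-\log\frac{R^2-z_1^2}{2R}.\label{eq:bracket}
\end{align}
For \(i=0,1\), let \(g_i\) be the p.m.f. proportional to \(yf_0(y)\mathbf 1\{y\geq z_i\}\). Put \(g_\lambda=(1-\lambda)g_0+\lambda g_1\) for \(0\leq\lambda\leq1\). These p.m.f.s vanish on all cells. They satisfy \(E_{g_\lambda}(1/Y)\leq2/R<1\), because \(E_{g_i}(1/Y)=1/E_{f_0}[Y\mid Y\geq z_i]\).

Let \(U\) be uniform on cell \(0\), and define
\[
f_\pm=\nu_{\pm d}+\rho U+(1-\omega-\rho)g_\lambda.
\]
The quantity \(M_{f_-}(s)\) is affine in \(\rho\). At \(\rho=0\), it is at most \((1+s)(2\theta N+2/R)<1\). At \(\rho=2s\), it is at least \(2s/(s+2R\epsilon^3)>1\). So a unique \(\rho\in(0,2s)\), continuous in \(\lambda\), gives \(M_{f_-}(s)=1\). With this choice, Lemma~\ref{lem:dual} gives \(K(f_-)=F_{f_-}(s)\).

Within a cell, \(\log(s+y)\) varies by at most \(2R\epsilon^2\). Since \(\sum_jd_j=0\), it follows that
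\begin{align}
K(f_+)-K(f_-)\geq F_{f_+}(s)-F_{f_-}(s)\geq2\theta H_d(s)-O(\epsilon^2)\geq2\epsilon.\label{eq:gap}
\end{align}
The p.m.f.s \(f_\pm\) coincide outside cells \(1,\dots,N\). By Step 1, they have the same \(k\) statistics and the same relative entropy to \(f_0\), for every \(\lambda\).

\emph{Step 3: moving the pair to the threshold.} The cells have total \(f_-\)-mass \(\delta=\omega+\rho=O(\Lambda^{-2})\). On them, \(f_-/f_0\leq\epsilon^{-3}\). Their contribution to \(I(f_-\|f_0)\) is thus at most \(3\Lambda\delta\), and it is at least \(\delta\log\delta\) by the log-sum inequality. Their contribution to \(F_{f_-}(s)\) is \(O(\Lambda\delta)\). All these terms tend to zero. Since also \(s\to0\) and \(m\geq\Lambda^5\to\infty\), at \(\lambda=i\in\{0,1\}\) we have
\begin{align*}
G(f_-)&=I(g_i\|f_0)-E_{g_i}\log Y+o(1)\\
&=-\log E_{f_0}[Y\mathbf 1\{Y\geq z_i\}]+o(1)=-\log\frac{R^2-z_i^2}{2R}+o(1),
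\end{align*}
uniformly in \(m\), \(d\) and \(s\). The value \(G(f_-)=I(f_-\|f_0)-F_{f_-}(s)\) is continuous in \(\lambda\). By \eqref{eq:bracket}, some \(\lambda\) gives \(G(f_-)=c+\epsilon\). Then \eqref{eq:gap} gives \(G(f_+)\leq c-\epsilon\), although all \(k\) statistics agree on \(f_+\) and \(f_-\). Hence \(k(m,\epsilon)\geq N-2\).

\subsection{Proof of Theorem \ref{thm:two}}
Here we use the original letters in \([-1,1]\). The post-change set is \(\mathcal P_1=\{f:E_fX\geq1/4,\ E_fX^2\leq1/2\}\). Let \(w\) be the least multiple of \(2/(m-1)\) that is at least \(25\sqrt\epsilon\), and let \(N=\lceil1/w\rceil-1\). The points \(jw\), \(1\leq j\leq N\), are letters in \((0,1)\). Suppose that \(k\leq N-3\).

Give letter \(jw\) the mass \(f_\pm(jw)=w^2(1\pm d_j)/100\), where \(\sum_jd_j=0\) and \(\max_j|d_j|=1\). By the Borsuk--Ulam theorem, we can choose \(d\) so that both signs make equal contributions to the \(k\) statistics and to \(I(\cdot\|f_0)\).

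Pick \(i\) with \(|d_i|=1\). Put \(z=iw\) and \(H(s)=\sum_jd_j\log((jw-z)^2+s)\). Then
\[
|H(w^2/5)-H(w^2/10)|\geq\log2-2\sum_{l\geq1}\frac1{10l^2}>\frac13.
\]
After changing the sign of \(d\) if necessary, we have \(H(s)\geq1/6\) for some \(s\in\{w^2/10,w^2/5\}\). Define
\[
h(x)=\frac{(x-z)^2+s}{1/2-z/2+z^2+s}.
\]
Every \(f_1\in\mathcal P_1\) has \(E_{f_1}h\leq1\), with equality when both moment constraints are tight. So \eqref{eq:jensen} gives \(K(f)\geq E_f\log h\) for all \(f\).

Set \(f_1(jw)=f_-(jw)/h(jw)\), and let \(\sigma_l=\sum_j(jw)^lf_1(jw)\). The denominator of \(h\) is at most \(6/5\), so
\[
0\leq\sigma_2\leq\sigma_1\leq\sigma_0\leq\frac2{100}\cdot\frac65\left(10+\frac{\pi^2}3\right)<\frac13.
\]
Complete \(f_1\) with the three positive masses
\[
f_1(1)=\frac{3/4-\sigma_1-\sigma_2}2,\qquad f_1(-1)=\frac{1/4+\sigma_1-\sigma_2}2,\qquad f_1(0)=\frac12-\sigma_0+\sigma_2.
\]
Then \(f_1\) is a p.m.f. with mean \(1/4\) and second moment \(1/2\). Thus \(f_-=hf_1\) is a p.m.f. with the prescribed masses at the letters \(jw\), and \(K(f_-)=E_{f_-}\log h\). Let \(f_+=f_-\) on all other letters. The statistics agree on \(f_+\) and \(f_-\), but
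\[
G(f_-)-G(f_+)=K(f_+)-K(f_-)\geq\frac{2w^2}{100}H(s)\geq\frac{w^2}{300}>2\epsilon.
\]
This is a contradiction. Hence \(k\geq N-2\geq1/w-3\), and \(w\leq25\sqrt\epsilon+2/(m-1)\) gives the claim.

\subsection{Proof of Theorem \ref{thm:memory}}
\emph{Upper bound.} Consider the span of the functions \(b_p\) on the alphabet, and let \(k\leq|\Pi|\) be its dimension. Choose letters \(a_1,\dots,a_k\) that maximize the absolute determinant of a basis evaluated at \(k\) letters. By Cramer's rule, the span has a basis \(h_1,\dots,h_k\) such that \(|h_i|\leq1\) and every member \(h\) equals \(\sum_ih(a_i)h_i\).

Round the values of each \(h_i\) to multiples of \(1/D\), where \(D=\lceil6kR/\eta^2\rceil\), and store their sums over the samples. This takes at most \((2nD+1)^k\leq(n/\epsilon^3)^k\) states. The approximant of Lemma~\ref{lem:kernel} is bounded by \(3/2\) on the alphabet. Rounding therefore changes \(\tilde J(u)\) by at most
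\[
\frac2\eta\cdot\frac{3k}{2D}\leq\frac\eta{2R}\leq\frac{\eta M_{\hat f}(u)}2,
\]
where we used \(u+1\leq2/\eta\) and \(M_{\hat f}\geq1/R\). So \eqref{eq:oracle} still holds, and the proof of Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} We may again assume \(m\geq\Lambda^5\) and use the letters of Lemma~\ref{lem:separation}. Define \(N\) blocks of samples, each of length \(\lceil y_N/\xi\rceil\). Block \(0\) consists of copies of \(y_N\). For \(1\leq j<N\), block \(j\) consists of \(\lceil y_j/\xi\rceil\) copies of \(y_j\), padded with \(y_N\). The sum of \(1/Y\) over any block is at most \(4/\xi\).

Let \(\tau=\lfloor n\xi/32\rfloor\), which is at least \(n\xi/64\). Over a string of at most \(2\tau\) blocks, the sum of \(1/Y\) is at most \(n/4\). Since these letters are at most \(1\), the string also has at most \(n/4\) samples.

We claim that if two strings of \(t\leq2\tau\) blocks lead to the same state, then their numbers of blocks of each type \(j\geq1\) differ by at most \(\tau/(2N)\). Suppose not, and let \(d\) be the difference of their letter counts divided by \(n\). Then \(\sum_jd_j=0\) and \(\|d\|\geq1/(128N)\). After exchanging the strings if necessary, Lemma~\ref{lem:separation} gives an \(s\leq4\Lambda^{-2}\) with \(H_d(s)>4\epsilon\).

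Complete both strings to length \(n\) with a common suffix of letters \(0\) and \(R\). Call the empirical p.m.f.s \(f_\pm\), so that \(F_{f_+}(s)-F_{f_-}(s)=H_d(s)\). If the suffix contains only \(R\), then \(M_{f_-}(s)\leq(1+s)(1/4+1/R)<1\), so \(J_{f_-}(s)>0\). If it contains only \(0\), then \(M_{f_-}(s)\geq3/(4s)>1\), so \(J_{f_-}(s)<0\). Replacing one \(R\) by \(0\) lowers \(J_{f_-}(s)\) by at most \(2/n\leq2\epsilon\). Some suffix therefore gives \(0\leq J_{f_-}(s)\leq2\epsilon\). By Lemma~\ref{lem:dual},
\[
K(f_+)-K(f_-)\geq H_d(s)-2\epsilon>2\epsilon.
\]
The algorithm has the same output on both inputs, which is impossible. This proves the claim.

We now count states, following the potential argument of \cite{wang}. The count vector of a string lists its numbers of blocks of types \(1,\dots,N-1\). Write \(|x|\) for the sum of the coordinates of \(x\). To each state reachable after \(t\) blocks, attach the smallest box \([a,b]\subset\mathbb Z^{N-1}\) containing the count vectors of the \(t\)-block strings that reach it. For \(t\leq2\tau\), the claim gives \(|b|-|a|\leq\tau/2\).

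Let \(S=\{0,\dots,\lfloor\tau/N\rfloor\}^{N-1}\). For \(\tau\leq t\leq2\tau\), every \(x\in S\) is the count vector of some \(t\)-block string. So we can define
\[
V_t(x)=\max\{|b|-|x|:\ [a,b]\text{ is a box at time }t\text{ containing }x\}\in[0,\tau/2].
\]
Let \([a,b]\) attain this maximum. Appending block \(0\) leads to a state whose box contains \([a,b]\), so \(V_{t+1}(x)\geq V_t(x)\). If \(x\neq a\), choose \(j\) with \(x_j>a_j\), and let \(e_j\) be the \(j\)th unit vector. Appending block \(j\) leads to a state whose box contains \([a+e_j,b+e_j]\), and this box still contains \(x\). In that case \(V_{t+1}(x)\geq V_t(x)+1\).

At any time, at most \(W\) points are lower corners of boxes. Summing over \(x\in S\) and \(\tau\leq t<2\tau\) gives \(\tau(|S|-W)\leq|S|\tau/2\). Since \(\tau/N\geq2n\epsilon\), we conclude that
\[
W\geq\frac{|S|}2\geq\frac12\left(\frac\tau N\right)^{N-1}\geq(n\epsilon)^{N-1}.
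\]
The bound \(N\geq k^*-O(\Lambda\log\Lambda)\) completes the proof.

\end{document}
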